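# THE COST OF SECOND ORDER STATIONARITY FOR MATRIX-FREE MINIMIZATION ALGORITHMS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a function, its gradient and its Hessian-vector products are needed to find a point where the gradient has norm at most $\varepsilon$ and the Hessian has no eigenvalue below $-\gamma$. We assume fixed bounds on the Hessian, its Lipschitz constant and the initial optimality gap. The tolerances are small, with $\gamma=O(\sqrt\varepsilon)$, and the dimension $n$ is at least a fixed power of $1/\gamma$. In this setting the answer is of order $\gamma^{-7/2}\log n$ for randomized algorithms and of order $n\gamma^{-3}$ for deterministic ones. The upper bounds are known, and we prove the lower bounds. Thus a trust region algorithm that restarts the Lanczos process from a random vector at every iteration is optimal up to a constant factor. For $\gamma$ of order $\sqrt\varepsilon$, second order stationarity costs a factor of order $\log n$ more than first order stationarity.

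## 1. Introduction.

Our subject is the work required to satisfy, approximately, the second order necessary conditions for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is bounded below and has a bounded, Lipschitz continuous Hessian. We call $x$ an *$(\varepsilon,\gamma)$-point* if the gradient at $x$ has norm at most $\varepsilon$ and every eigenvalue of the Hessian is at least $-\gamma$.

Shultz, Schnabel and Byrd [1985] separated what a trust region step must do for first order convergence from what it must do for second order convergence. For the latter, the step must be as good as a step along a direction of sufficient negative curvature. They proposed to find this direction by the Lanczos process, safeguarded by a Cholesky factorization, and suggested that it might add little to the cost. They also gave a step that needs no factorization at most indefinite iterations, and left open its effect on a whole run.

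This raises a question about the whole run. The Hessian changes slowly from one iterate to the next, so earlier eigenvalue calculations might make later ones cheap. Must the full price of a direction of negative curvature be paid every time?

In the first part of the paper we show that, in the worst case and in high dimension, it must. A run may require of order $\gamma^{-3}$ such directions, and the Lanczos process with a random start finds each in $O(\gamma^{-1/2}\log n)$ products. We prove that no randomized algorithm using function values, gradients and Hessian-vector products improves on the product of these two numbers.

In the second part we show that a deterministic algorithm can do no better, up to a constant factor, than to form the entire Hessian at every iteration.

Upper bounds of order $\varepsilon^{-7/4}$ times logarithmic factors, for $\gamma$ of order $\sqrt\varepsilon$, are due to Agarwal et al. [2017] and Carmon et al. [2018]. Related algorithms appear in Allen-Zhu and Li [2018], Jin, Netrapalli and Jordan [2018], Royer, O'Neill and Wright [2020], and Curtis et al. [2021]. When only a small gradient is wanted, Li and Lin [2023] remove the logarithm. Zhou [2026] and Zhang et al. [2026] show that the resulting order $\varepsilon^{-7/4}$ is optimal, the latter for randomized algorithms.

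Less was known about the curvature condition. Lower bounds of order $\gamma^{-3}$ were given by Cartis, Gould and Toint [2012] for particular methods, and by Arjevani et al. [2020] for a general class. The closest result to ours is that of Simchowitz, El Alaoui and Recht [2018], who show that the Lanczos bound, logarithm included, is optimal for one eigenvector of one matrix. For $\gamma=\varepsilon$ we raise the best lower bound known to us from $\varepsilon^{-3}$ to $\varepsilon^{-7/2}\log n$. For $\gamma=\sqrt\varepsilon$ we raise it from $\varepsilon^{-7/4}$ to $\varepsilon^{-7/4}\log n$.

Several ingredients of the proof are borrowed. The chain of scalar variables, the random rotation and the treatment of distant points follow Carmon et al. [2020]. Hiding a direction in a Gaussian matrix follows Simchowitz, El Alaoui and Recht, and is motivated by the threshold phenomenon described in Féral and Péché [2007]. Delaying information along a path is a device from distributed optimization, see Scaman et al. [2017]. The use of rotational invariance to control adaptive queries is close to Chewi et al. [2023]. The new elements are a construction that makes each eigenvalue problem hard although successive Hessians are close, and the accounting of information in Lemma 4.1.

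In § 2 we give an algorithm, state the theorem and prove the upper bounds. In § 3 we construct the difficult functions. In §§ 4 and 5 we prove the lower bound for randomized algorithms, and in § 6 we treat deterministic ones.

Our notation is as follows.

- $\|\cdot\|$ is the Euclidean norm or the norm it induces.
- $g(x)$ and $H(x)$ are the gradient and Hessian of $f$.
- $\lambda_1(B)$ is the least eigenvalue of the symmetric matrix $B$.
- $[u_1,\dots,u_k]$ is the span of $u_1,\dots,u_k$, and $\Pi(S)$ is the orthogonal projection onto $S$.
- A *Gaussian symmetric matrix* of order $d$ has independent centered normal entries on and above the diagonal, with variances $2/d$ and $1/d$ respectively.
- $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Optimality of a trust region algorithm.

Let $\mathcal F$ be the class of twice continuously differentiable $f:R^n\to R$ such that, for all $x$ and $y$,

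$$\|H(x)\|\le\beta,\qquad \|H(x)-H(y)\|\le L\|x-y\|,\qquad f(0)-\inf f\le F.$$

A *query* is a pair $(x,v)$, and its answer is $f(x)$, $g(x)$ and $H(x)v$. A *round* is a set of queries chosen together. An algorithm may choose its queries and its output by any measurable rule from the earlier answers and, if it is randomized, from its own random numbers. Answers are exact and computation between queries is free.

The results depend on two quantities,

$$\tau=\frac{FL^2}{\gamma^3},\qquad \kappa=\frac{\beta}{\gamma}.$$

The following algorithm is a simplified form of those of Royer, O'Neill and Wright [2020] and Curtis et al. [2021].

**ALGORITHM 2.1.**

(0) Let $x=0$ and $\Delta=\gamma/(4L)$.

(1) Let $g=g(x)$ and $H=H(x)$. Apply $\lceil C\sqrt\kappa\log n\rceil$ Lanczos steps to $H$ from a uniformly random unit vector. Let $z$ be the unit Ritz vector of the least Ritz value, with its sign chosen so that $g^Tz\le0$.

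(2) If $z^THz\le-\gamma/2$, replace $x$ by $x+\Delta z$ and go to (1).

(3) If $\|g\|\le\varepsilon$, return $x$.

(4) Apply conjugate gradients to $(H+2\gamma I)p=-g$, starting from zero, until the residual has norm at most $\gamma\|p\|$. Replace $x$ by $x+\min\{1,\Delta/\|p\|\}\,p$ and go to (1).

Part I of the theorem is known in substance and is included for comparison. Parts II and III are the new results.

**THEOREM 2.2.** *There are absolute constants $c,C>0$ such that the following hold whenever*

$$\tau\ge C,\qquad \kappa\ge C,\qquad \varepsilon^2\le\beta F,\qquad n\ge(\tau\kappa)^C. \tag{2.1}$$

I. *Suppose $\gamma^2\le L\varepsilon$. For every $f\in\mathcal F$, with probability at least $1-1/n$, Algorithm 2.1 returns an $(\varepsilon,\gamma)$-point after at most $C\tau\sqrt\kappa\log n$ queries. A deterministic variant always does so after at most $C\tau n$ queries.*

II. *Suppose a randomized algorithm uses at most $c\tau\sqrt\kappa\log n$ rounds, each of at most $n^{1/30}$ queries. Then for some $f\in\mathcal F$ it returns an $(\varepsilon,\gamma)$-point with probability at most $n^{-1/30}$.*

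III. *Suppose a deterministic algorithm, which may also request entire Hessians, returns an $(\varepsilon,\gamma)$-point for every $f\in\mathcal F$. Then for some $f\in\mathcal F$ its numbers $K$ of queries and $K_H$ of Hessians satisfy $K+nK_H\ge c\tau n$.*

*Proof of I.* Kuczyński and Woźniakowski [1992, Theorem 4.2] prove the following for a positive semi-definite matrix of order $n\ge8$. After $k$ Lanczos steps from a uniformly random start, the relative error in the largest eigenvalue exceeds $\theta$ with probability at most $1.648\sqrt n\,e^{-\sqrt\theta(2k-1)}$. Apply this to $\beta I-H$ with $\theta=1/(4\kappa)$. It shows that step (1) gives

$$z^THz\le\lambda_1(H)+\gamma/2$$

with probability at least $1-n^{-2}$. Assume that this holds in each of the first $n$ iterations. Then $\lambda_1(H)\ge-\gamma$ whenever step (3) is reached, so any point returned is an $(\varepsilon,\gamma)$-point.

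For a step $s$ with $\|s\|\le\Delta$, the actual reduction of $f$ differs from $\mathrm{pred}(s)=-g^Ts-\frac12s^THs$ by at most $L\|s\|^3/6\le\gamma\|s\|^2/24$. In step (2), $\mathrm{pred}(s)\ge\gamma\Delta^2/4$. In step (4) the convex function $g^Ts+\frac12s^T(H+2\gamma I)s$ is nonpositive between $0$ and $p$, so $\mathrm{pred}(s)\ge\gamma\|s\|^2$. Thus $f$ never increases, and each step of length $\Delta$ reduces it by at least $\gamma\Delta^2/5$. There are at most $80\tau$ such steps.

After a shorter step the gradient has norm at most $3\gamma\Delta+L\Delta^2/2\le\gamma^2/L\le\varepsilon$. The next iteration therefore stops or takes a step of length $\Delta$. Hence there are at most $160\tau+2\le n$ iterations.

The matrix in step (4) has its spectrum in $[\gamma,3\beta]$. A residual of norm at most $\|g\|/(4\kappa)$ passes the stopping test, and it is reached in $O(\sqrt\kappa\log\kappa)$ products. This proves the first claim. For the second, form $H$ by $n$ queries at each iteration and let $z$ be an eigenvector for $\lambda_1(H)$. □

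If $\gamma^3\le L^2\varepsilon^2/\beta$, as happens when $\gamma=\varepsilon$ is small, an even simpler step is optimal. Replace the steps in (2) and (4) by the minimizer of the quadratic model over the part of $[g,z]$ within the trust region. This is essentially step (b) of Algorithm 5.4 of Shultz, Schnabel and Byrd. When $\|g\|>\varepsilon$, the best step along $-g$ already has

$$\mathrm{pred}\ge\tfrac12\varepsilon\min\{\Delta,\varepsilon/\beta\}\ge2\gamma\Delta^2,$$

so the bound in part I is unchanged.

## 3. Some functions with persistent negative curvature.

One cannot prove part II simply by placing hard eigenvalue problems one after another. Between successive saddle points the Hessian can change by only $O(\gamma)$. Its large part is visible in advance, and the change can be isolated by subtracting products taken at two points.

We therefore arrange that neither part is useful alone. The large part couples the layers of a long path and singles out no direction. The change consists of noisy copies of one hidden direction, placed far apart on the path. Each copy is too noisy to reveal the direction, but their average reveals it.

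There is a second difficulty. When $\varepsilon$ is large, an algorithm may leave a saddle point uphill without finding the hidden direction. We arrange that this only brings it to another point of negative curvature.

**Parameters.** Fix the absolute constants

$$\delta=1/512,\qquad q=9/\delta^2,\qquad \Lambda=36/\delta^2.$$

Given positive integers $T$, $m$ and $M$, put

$$J=q(m+1),\quad \ell=m\lfloor\log_qM\rfloor,\quad N=T\ell,\quad d=M^{19},\quad D=M^{29},\quad \rho=M^2.$$

We assume that $M$ exceeds a sufficiently large absolute constant, and that $J\le M$ and $N\le M$.

**The path.** A point $x=(x_1,\dots,x_J)$ consists of $J$ *layers* $x_j\in R^D$. The $q$ layers whose indices are multiples of $m+1$ are called *stations*. Let $\mu_j=m$ at a station and $\mu_j=1$ elsewhere. Define the symmetric matrix $A$ and the form $Q$ by

$$x^TAx=2\Lambda J^2\sum_{j<J}\left\|\frac{x_{j+1}}{\sqrt{\mu_{j+1}}}-\frac{x_j}{\sqrt{\mu_j}}\right\|^2,\qquad Q(x)=x^TAx+\|x\|^2.$$

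Then $\|A\|\le8\Lambda J^2$. Since $\sum\mu_j=2qm$, the null vectors of $A$ are

$$\hat w=\left(\sqrt{\mu_j/(2qm)}\;w\right)_{j\le J},\qquad w\in R^D,$$

and $\|\hat w\|=\|w\|$. If $x$ is orthogonal to the null space and $w_j=x_j/\sqrt{\mu_j}$, then

$$\|x\|^2\le\sum_j\mu_j\|w_j-w_1\|^2\le2qmJ\sum_{j<J}\|w_{j+1}-w_j\|^2\le\frac{x^TAx}{\Lambda}. \tag{3.1}$$

**Cells and blocks.** Choose $3TN$ disjoint sets of $d$ coordinates of $R^D$. At least $D/2$ coordinates remain unused. Each set, taken in all $J$ layers, spans an invariant subspace of $A$, which we call a *cell*.

On each cell define a block diagonal matrix $Z$. It equals $W_j+\frac14e_1e_1^T$ at station $j$ and zero at the other layers. Here $e_1$ is the first coordinate vector of the set, and the $W_j$ are Gaussian symmetric matrices of order $d$, independent over stations and cells. The *hidden direction* of the cell is $\hat e_1$.

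A Gaussian symmetric matrix has norm greater than $3$ with probability at most $2e^{-d/4}$ (Davidson and Szarek [2001, Theorem II.11]). The matrix $q^{-1/2}\sum W_j$ is again Gaussian symmetric. Hence, with probability at least $1-M^{-4}$, every cell satisfies

$$\|Z\|\le4,\qquad \Big\|\frac1q\sum_jW_j\Big\|\le\delta. \tag{3.2}$$

Group the cells in threes to form *blocks*, indexed by $(i,k)$ with $1\le i\le T$ and $1\le k\le N$. We call $i$ the *level*. On a block, let $Z$ be the direct sum of the three matrices, and let $U$ be the span of the three hidden directions. For $y$ in the block put

$$a(y)=\|\Pi(U)y\|^2,\qquad s(y)=16\,y^TZy+\delta^2\|y\|^4.$$

The first lemma says that the noise in $Z$ is negligible when measured against $Q$.

**LEMMA 3.1.** *If (3.2) holds, then every $y$ in a block satisfies $|y^TZy-a(y)/8|\le\delta Q(y)$.*

*Proof.* It suffices to consider one cell. Write $y=\hat w+y'$, with $y'$ orthogonal to the null space of $A$. Each station carries the fraction $1/(2q)$ of $\|\hat w\|^2$, so

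$$\hat w^TZ\hat w=\frac1{2q}\sum_jw^TW_jw+\frac18(e_1^Tw)^2.$$

Also $e_1^Tw=\hat e_1^Ty$. The quantity to be bounded is therefore at most

$$\frac\delta2\|w\|^2+8\|w\|\,\|y'\|+4\|y'\|^2\le\delta\|w\|^2+\frac{36}\delta\|y'\|^2.$$

Now apply (3.1). □

**The function.** Fix a smooth nondecreasing function $G$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\phi:R\to[-2,2]$ that is the identity on $[-1,1]$ and is constant on each of $(-\infty,-2]$ and $[2,\infty)$. Let

$$\psi(r,s)=G(r)\,(\phi(s)+2)+G(-r)\,(\phi(s)-2).$$

This function is nondecreasing in both arguments, and $|\psi|\le4$. It is locally constant in an argument that lies outside $[-2,2]$. Moreover,

$$\psi(r,s)=0\ \text{ if }|r|\le\tfrac12,\qquad \frac{\partial\psi}{\partial s}(r,s)=1\ \text{ if }|r|\ge1\text{ and }|s|\le1. \tag{3.3}$$

Let $a_{i,k}$ and $s_{i,k}$ be the values of $a$ and $s$ at the component of $x$ in block $(i,k)$. Put

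$$s_{1,0}=1,\qquad s_{i,0}=\sum_{k=1}^NG(16\,a_{i-1,k})\quad(i>1).$$

Finally, let $\chi(x)=1-G(\|x\|^2/\rho^2)$ and

$$\Phi(x)=\sum_{i=1}^T\sum_{k=1}^N\Big(4G(8a_{i,k})-\psi(s_{i,k-1},s_{i,k})\Big),\qquad f_0=Q+\chi\Phi. \tag{3.4}$$

A large move in block $(i,k)$ activates block $(i,k+1)$. Only a move along a hidden direction activates the next level. The second lemma shows that, although each level has $N$ blocks, it permits only a bounded decrease of $f_0$.

**LEMMA 3.2.** *Suppose (3.2) holds. Then:*

(i) *$\|\nabla^2f_0\|\le Cm^2$, and $\nabla^2f_0$ has Lipschitz constant at most $C$.*

(ii) *$f_0(0)-\inf f_0\le4T$.*

(iii) *If $\|x\|^2\ge\rho^2/2$, then $\|\nabla f_0(x)\|\ge M$.*

(iv) *If $\|x\|^2<\rho^2/2$, if $a_{T,k}<1/16$ for all $k$, and if $|s_{i,N}|<1$ for all $i$, then $\lambda_1(\nabla^2f_0(x))\le-1$.*

*Proof.* We first bound the derivatives of orders one to three. The set $\{y:|s(y)|\le2\}$ lies in a ball of absolute radius, so the derivatives of $s$ are bounded by $C$ there. The derivatives of $G(8a)$ and $G(16a)$ are bounded by $C$ everywhere.

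For $i>1$ the function $s_{i,0}$ is a sum of such functions of disjoint sets of variables, so its second and third derivatives are bounded by $C$. A nonnegative function whose Hessian is bounded by $C$ has squared gradient norm at most $2C$ times its value. Thus $\nabla s_{i,0}$ is bounded wherever $s_{i,0}\le2$.

It follows that each of the $2TN$ terms of $\Phi$ has bounded derivatives. Each block enters at most four terms. If $w$ is a unit vector and $w_\nu$ is its component in the blocks that enter term $\nu$, then $\sum_\nu\|w_\nu\|^2\le4$. Hence the second and third derivatives of $\Phi$ are bounded by $C$, while $\|\nabla\Phi\|\le C\sqrt{TN}\le CM$ and $|\Phi|\le8M^2$.

The $r$th derivative of $\chi$ is bounded by $CM^{-2r}$. So $\chi\Phi$ has gradient at most $CM$ and second and third derivatives at most $C$. This gives (i). Since $\|\nabla Q(x)\|\ge2\|x\|$, it also gives (iii).

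For (ii), we claim that for $y$ in any block and any real $s'$,

$$Q(y)+4G(8a(y))-\psi(s(y),s')\ge0.$$

This is clear if $Q(y)\ge4$ or $a(y)\ge1/8$. Otherwise Lemma 3.1 gives

$$|s(y)|\le\tfrac14+64\delta+16\delta^2<\tfrac12,$$

and $\psi$ vanishes. Summing over the blocks accounts for every term of $\Phi$ except the $T$ terms $-\psi(s_{i,0},s_{i,1})$. Thus $Q+\Phi\ge-4T$. Since $Q\ge0$ and $0\le\chi\le1$, we get $f_0\ge-4T$. Also $f_0(0)=-2$.

For (iv), note that $\chi=1$ near $x$. Let $i$ be the first level at which all $a_{i,k}<1/16$. Then $s_{i,0}\ge1$. Let $k\ge1$ be the first index with $|s_{i,k}|<1$, so that $|s_{i,k-1}|\ge1$.

With the other blocks fixed, $\Phi$ is a function of the two numbers $s=s_{i,k}$ and $a=a_{i,k}$. By (3.3) and the monotonicity of $\psi$, we have $\Phi_s\le-1$. Since $G(8a)$ vanishes near the current value of $a$, we also have $\Phi_a\le0$.

The space $U$ of this block has dimension three, so it contains a unit vector $w$ orthogonal to $\nabla s$ and $\nabla a$. We have $Q(w)=1$. Lemma 3.1 and the convexity of $\|y\|^4$ give

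$$w^T(\nabla^2s)w\ge32(\tfrac18-\delta)\ge3.$$

Therefore

$$w^T\nabla^2f_0(x)\,w=2+\Phi_s\,w^T(\nabla^2s)w+2\Phi_a\le-1.\qquad\square$$

## 4. The rate at which a hidden direction can be learned.

We will rotate each layer independently. In this section we study what can then be learned about a single cell.

Let $R_1,\dots,R_J$ be independent, uniformly distributed orthogonal matrices of order $d$, independent of the $W_j$. Put

$$u_j=R_j^Te_1,\qquad O_j=R_{j+1}^TR_j,\qquad Z_j=R_j^TW_jR_j+\tfrac14u_ju_j^T,$$

where $Z_j$ is defined only at stations. Thus $O_j$ maps layer $j$ to layer $j+1$, and $O_ju_j=u_{j+1}$.

An *observer* acts for $N$ rounds. In each round it submits at most $2M$ vectors to each layer, chosen from what it has seen so far. For a vector $y$ submitted to layer $j$ it receives $O_jy$ and $O_{j-1}^Ty$, whenever these are defined. From some round $\sigma$ onward it also receives $Z_jy$ at the stations. It chooses $\sigma$ adaptively, and $\sigma=\infty$ is allowed.

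The next lemma says that the observer needs $\ell$ rounds after $\sigma$, however it has used the rounds before.

**LEMMA 4.1.** *With probability at least $1-CM^{-4}$, every vector $y$ submitted to any layer $j$ in a round $t<\sigma+\ell$ satisfies $(u_j^Ty)^2\le M^{-5}\|y\|^2$.*

*Proof.* Put $\eta=M^{-5}$. Call each submission and each product an *operation*. All vectors to be multiplied in a round are fixed at its start. We may therefore list its operations in the following order:

- the submissions;
- the products with $O_{J-1},\dots,O_1$, in that order;
- the products with $O_1^T,\dots,O_{J-1}^T$, in that order;
- the products with the $Z_j$.

At any moment we consider three subspaces of layer $j$. Let $S_j$ be spanned by all vectors submitted to or received in that layer. Let $K_j$ be spanned by the vectors that have been multiplied by $O_j$ and the results of products with $O_j^T$. Let $X_j$ be spanned by the vectors that have been multiplied by $Z_j$. Then $K_j$, $O_{j-1}K_{j-1}$ and $X_j$ all lie in $S_j$. We have $\dim S_j\le8M^2$, and there are at most $8M^3$ operations in all.

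Define

$$p_j=\|\Pi(S_j)u_j\|^2,\qquad b_j=\|\Pi(X_j)u_j\|^2.$$

Split $\|\Pi(K_j)u_j\|^2$ as $r_j+l_j$, where $r_j$ collects the increases caused by products with $O_j$ and $l_j$ those caused by products with $O_j^T$. These measure the information sent to the right and to the left. The inclusions above give

$$r_j+l_j\le\min\{p_j,p_{j+1}\},\qquad b_j\le p_j. \tag{4.1}$$

It suffices to show that all $p_j\le\eta$ in the rounds before $\sigma+\ell$. We first estimate the effect of one operation that begins with all $p_j\le\eta$. Note that adjoining a nonzero vector $y\perp S_j$ to $S_j$ increases $p_j$ by $(u_j^Ty)^2/\|y\|^2$.

*A submission to layer $j$.* Consider the group of orthogonal matrices $Y$ that fix $S_j$ pointwise, acting by $R_j\mapsto R_jY^T$. The conditional law of the hidden data, given the answers so far, is invariant under this group.

This follows by induction on the operations. It holds initially, and a submission only shrinks the group. Under the group, the answer to a product is multiplied by $Y$ if it lies in layer $j$ and is otherwise unchanged. Averaging over the compact group gives an equivariant version of the conditional law given that answer. This version is invariant under the stabilizer of the answer, which completes the induction.

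The component of $u_j$ orthogonal to $S_j$ thus has a uniformly distributed direction. So the expected increase of $p_j$ is at most $2/d$. By Markov's inequality, the increase is at most $\eta^2$ except with probability $2M^{-9}$.

For the products we condition on $u_1,\dots,u_J$ as well. Given these vectors, the matrices $O_j$ and $R_j^TW_jR_j$ are independent. The former are uniform subject to $O_ju_j=u_{j+1}$, and the latter are Gaussian symmetric. Each vector multiplied is determined by earlier answers, so conditioning on the answers leaves the unrevealed parts with their original form. That is, $O_j$ is a uniform isometry from $(K_j+[u_j])^\perp$ onto $(O_jK_j+[u_{j+1}])^\perp$, and the compression of $R_j^TW_jR_j$ to $X_j^\perp$ retains its Gaussian law.

*A product with $O_j$.* If the vector lies in $K_j$, nothing changes. Otherwise let $v\in S_j$ be its normalized component orthogonal to $K_j$, and put $\alpha=u_j^Tv$. Then $r_j$ increases by $\alpha^2\le\eta$. Let $w$ be the component of $u_j$ orthogonal to $K_j$, so that $\|w\|^2\ge1-\eta$. We can write

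$$v=\frac{\alpha w}{\|w\|^2}+v',\qquad v'\perp K_j+[u_j].$$

Let $\Pi=\Pi(S_{j+1})$. Since $O_jw$ is the component of $u_{j+1}$ orthogonal to $O_jK_j\subset S_{j+1}$, we have $\|\Pi O_jw\|^2\le p_{j+1}\le\eta$. The expectation of $\|\Pi O_jv'\|^2$ is at most $16M^2/d$, so $\|\Pi O_jv'\|\le\eta$ except with probability $16M^{-7}$. In that case $\|\Pi O_jv\|\le3\eta$.

The new direction in layer $j+1$ is $y=(I-\Pi)O_jv$. It satisfies

$$|u_{j+1}^Ty|\le|\alpha|+3\eta^{3/2},\qquad \|y\|^2\ge1-9\eta^2.$$

Hence $p_{j+1}$ increases by at most $\alpha^2+7\eta^2$. In the same way, a product with $O_j^T$ increases $p_j$ by at most the increase of $l_j$ plus $7\eta^2$.

*A product with $Z_j$.* If the vector lies in $X_j$, nothing changes. Otherwise let $v\in S_j$ be its normalized component orthogonal to $X_j$, and put $\alpha=u_j^Tv$. Then $b_j$ increases by $\alpha^2\le\eta$. With $\Pi=\Pi(S_j)$, the new direction is

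$$y=\xi+\tfrac\alpha4(I-\Pi)u_j,$$

where $\xi$ is centered normal with covariance $(I-\Pi)/d$. By Chebyshev's inequality, $|u_j^T\xi|\le\eta$ and $\|\xi\|^2\ge0.8$ except with probability $CM^{-9}$. Then $\|y\|^2\ge\frac12$, and $p_j$ increases by at most

$$2(\eta+|\alpha|/4)^2\le\alpha^2/4+4\eta^2.$$

*Propagation.* The exceptional events have total probability at most $CM^{-4}$. Assume that none occurs. If some $p_j$ ever exceeds $\eta$, discard all operations after the first one that causes this. The estimates above then apply to every remaining operation.

Let $o_j$ be $b_j/4$ plus $7\eta^2$ times the number of operations so far that have placed a vector in layer $j$. The second parts of the $o_j$ sum to at most $E=56M^{-7}$. With $r_0=l_J=0$, we have shown that at every moment

$$p_j\le r_{j-1}+l_j+o_j. \tag{4.2}$$

Combining this with (4.1) gives, at every moment,

$$r_j\le r_{j-1}+o_j,\qquad l_{j-1}\le l_j+o_j.$$

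Let an argument $t$ denote the value at the end of round $t$, with value zero for $t\le0$. All these quantities are nondecreasing. In our ordering, $r_j$ reaches its final value for a round before $r_{j-1}$ changes. Likewise $l_{j-1}$ reaches its final value before $l_j$ changes. Therefore

$$r_j(t)\le r_{j-1}(t-1)+o_j(t),\qquad l_{j-1}(t)\le l_j(t-1)+o_j(t).$$

Iterating these inequalities in (4.2), we obtain

$$p_j(t)\le o_j(t)+\sum_{j'\ne j}o_{j'}\big(t+1-|j-j'|\big). \tag{4.3}$$

Let $b(t)=\max_jb_j(t)$. Only the $q$ stations have $b_j\ne0$, and they are at least $m+1$ layers apart. Apply (4.3) at a station and use $b_j\le p_j$. This gives

$$b(t)\le\tfrac14b(t)+\tfrac q4\,b(t-m)+E,\qquad\text{so}\qquad b(t)\le\tfrac q3\,b(t-m)+2E.$$

Since $b(t)=0$ for $t<\sigma$, induction on $k\ge1$ shows that $b(t)\le2Eq^{k-1}$ for $t<\sigma+km$. Take $k=\lfloor\log_qM\rfloor$. For $t<\sigma+\ell$ and every $j$, (4.3) now gives

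$$p_j(t)\le\tfrac q4\,b(t)+E\le Eq^k\le56M^{-6}\le\eta.$$

So no $p_j$ exceeds $\eta$ before round $\sigma+\ell$. □

In words, products with the $O_j$ move information by one layer per round and create almost none. A station can multiply the information it has received by only a bounded factor. The total therefore grows by at most a constant factor every $m$ rounds.

## 5. The lower bound for randomized algorithms.

Let $V_1,\dots,V_J$ be independent, uniformly distributed orthogonal matrices of order $D$, independent of the $W_j$. Define

$$f_1(x)=f_0(V_1x_1,\dots,V_Jx_J).$$

From now on, the block components of a point and the numbers $a_{i,k}$ and $s_{i,k}$ refer to the rotated point.

Consider an algorithm that uses $N-1$ rounds of at most $M$ queries on $f_1$. We fix its random numbers and regard its output as a query point in round $N$. Call a query point *near* if its norm is at most $\rho$. Around any other point, $f_0$ coincides with $Q$.

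Let $\sigma_{i,k}$ be the first round containing a near query point with $|s_{i,k-1}|\ge\frac12$, or $\infty$ if there is none. This is the round in which block $(i,k)$ is activated. The next lemma says that the algorithm does not enter a block before activating it, and needs $\ell$ more rounds to find its hidden directions.

**LEMMA 5.1.** *For each block $(i,k)$, with probability at least $1-CM^{-4}$, both of the following hold:*

(a) *$|s_{i,k}|<\frac12$ at every near query point of the rounds $t\le\sigma_{i,k}$;*

(b) *$a_{i,k}<\frac1{32}$ at every near query point of the rounds $t<\sigma_{i,k}+\ell$.*

*Proof.* Let $f'$ be $f_1$ with both $s_{i,k}$ and $a_{i,k}$ replaced by zero in its definition. Let $f''$ be $f_1$ with only $a_{i,k}$ replaced by zero. Consider a modified run, and let $\sigma$ be the round in which it activates the block. Queries are answered from $f'$ before round $\sigma$, and from $f''$ in round $\sigma$ and later. We first prove (a) and (b) for this run.

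Its queries through round $\sigma$ are among those of a run on $f'$ alone. Let $Y$ be an independent uniform orthogonal transformation of the $3d$ coordinates of the block together with the unused coordinates. Replacing every $V_j$ by $YV_j$ preserves the joint law of the $V_j$. It also leaves $f'$ unchanged, because $f'$ involves these coordinates only through $Q$ and $\|x\|^2$.

Averaging over $Y$ shows that the block component of a near query point of this run has expected squared norm at most

$$6d\rho^2/D=6M^{-6}.$$

There are at most $M^2$ queries. So, except with probability $CM^{-4}$, all these squared norms are at most $1/200$ and (3.2) holds. This gives $|s_{i,k}|<\frac12$, which is (a).

For (b), fix one of the three cells of the block. Without changing the law of the $V_j$, we may write $V_j=\tilde R_jV_j'$. Here $V_j'$ is uniform, and $\tilde R_j$ acts as an independent uniform $R_j$ on the coordinates of the cell and as the identity elsewhere.

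Condition on the $V_j'$ and on the Gaussian matrices of all other cells. An observer as in § 4 can now simulate the modified run. For each query $(x,v)$ it submits to layer $j$ the cell components of $V_j'x_j$ and $V_j'v_j$. The answers from $f'$ require only the products with $O_j$ and $O_j^T$. The answers from $f''$ require also the products with $Z_j$. The observer can recognize round $\sigma$, since $s_{i,k-1}$ depends only on other blocks.

By Lemma 4.1 and the Cauchy–Schwarz inequality, every query point before round $\sigma+\ell$ has squared component at most $M^{-5}\|x\|^2$ along the hidden direction of the cell, except with probability $CM^{-4}$. Using this for all three cells gives $a_{i,k}\le3/M<1/32$ at near points. This is (b).

Finally, suppose (a) and (b) hold in the modified run. By (3.3) and the definition of $G$, the function used to answer any query before round $\sigma+\ell$ agrees with $f_1$ in a neighborhood of the query point. By induction on the rounds, the modified and true runs coincide during those rounds. So $\sigma=\sigma_{i,k}$, and (a) and (b) hold in the true run. □

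*Proof of II.* There are at most $M^2$ blocks. With probability at least $1-CM^{-2}$, therefore, (3.2) holds and the conclusions of Lemma 5.1 hold for every block. Assume this.

By (a), $\sigma_{i,k+1}\ge\sigma_{i,k}+1$. In particular, $\sigma_{i,k}\ge\sigma_{i,1}$ and $\sigma_{i,N}\ge N$. By (b), $s_{i+1,0}=0$ at all near query points before round $\sigma_{i,1}+\ell$. Hence $\sigma_{i+1,1}\ge\sigma_{i,1}+\ell$, and for every $k$

$$\sigma_{T,k}+\ell\ge1+T\ell>N.$$

If the output is near, it therefore has $|s_{i,N}|<\frac12$ for all $i$ and $a_{T,k}<\frac1{32}$ for all $k$. By Lemma 3.2 (iii) and (iv), the output $x$, near or not, satisfies

$$\|\nabla f_1(x)\|\ge M\qquad\text{or}\qquad\lambda_1(\nabla^2f_1(x))\le-1. \tag{5.1}$$

It remains to choose the scale. Let $h=C_1\gamma/L$ for a large absolute constant $C_1\ge1$, and put

$$f(x)=2\gamma h^2f_1(x/h),\qquad T=\lfloor c_1\tau\rfloor,\qquad m=\lfloor c_1\sqrt\kappa\rfloor,\qquad M=\lfloor n^{1/30}\rfloor. \tag{5.2}$$

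If the absolute constant $c_1$ is small enough, Lemma 3.2 (i) and (ii) show that $f$ satisfies the three bounds defining $\mathcal F$ whenever (3.2) holds. If the constant in (2.1) is large enough, then $T,m\ge1$, the assumptions of § 3 on $M$ hold, and $M\ge\tau\kappa$. Since $JD\le M^{30}\le n$, we may regard $f$ as a function on $R^n$ that ignores the extra variables.

By (5.1), the output has either $\lambda_1(H)\le-2\gamma$ or $\|g\|\ge2\gamma hM$. In the second case $\|g\|>\varepsilon$, because $\varepsilon^2\le\beta F=\tau\kappa\gamma^4/L^2$. So the output is not an $(\varepsilon,\gamma)$-point.

Now average over the random numbers of the algorithm, and condition on (3.2), which has probability at least $\frac12$. We obtain a fixed $f\in\mathcal F$ on which the probability of success is at most $CM^{-2}\le n^{-1/30}$. The number of rounds allowed was

$$N-1=Tm\lfloor\log_qM\rfloor-1\ge c\tau\sqrt\kappa\log n.\qquad\square$$

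## 6. The lower bound for deterministic algorithms.

Against a deterministic algorithm no noise is needed, because each hidden direction can be chosen after the queries that might have found it. For a single matrix this is a classical argument. Here the same $n$ dimensions are reused at every level.

*Proof of III.* Take $T$ and $M$ as in (5.2), and $\rho$, $\chi$ and $\psi$ as in § 3. Given mutually orthogonal two-dimensional subspaces $U_1,\dots,U_T$ of $R^n$, put

$$s_0=1,\qquad s_i=2\|\Pi(U_i)x\|^2,\qquad f_1(x)=\|x\|^2-\chi(x)\sum_{i=1}^T\psi(s_{i-1},s_i).$$

As in Lemma 3.2, the second and third derivatives of $f_1$ are bounded by $C$, and $\|\nabla f_1(x)\|\ge M$ when $\|x\|^2\ge\rho^2/2$. Since $|\psi|\le4$ and $f_1(0)=-2$, we have $f_1(0)-\inf f_1\le4T$.

Suppose $\|x\|^2<\rho^2/2$ and $s_T<1$. Let $i$ be the first index with $s_i<1$, and let $w\in U_i$ be a unit vector orthogonal to $x$. By (3.3) and the monotonicity of $\psi$,

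$$w^T\nabla^2f_1(x)\,w\le2-4.$$

Thus (5.1) holds at every point with $s_T<1$.

We choose the subspaces during the run, in $T$ phases. Treat the output as a final request for a Hessian. A phase ends after $\lfloor n/8\rfloor$ queries or at its first request for a Hessian, whichever comes first. In phase $i$ the subspaces $U_1,\dots,U_{i-1}$ have been fixed, and queries are answered as though $s_i,\dots,s_T$ were identically zero.

At the end of phase $i$, choose $U_i$ so that:

- it is orthogonal to the earlier subspaces and to all points $x$ and vectors $v$ used in this phase;
- $s_i<\frac12$ at every near point used in earlier phases.

The first requirement leaves a space of dimension at least $n/2$. A random unit vector $u$ in this space satisfies $|u^Tx|\ge\frac13$, for a given near point $x$, with probability at most $2e^{-n/(36\rho^2)}$. There are at most $nT$ earlier points, and $\rho^2\le n^{2/15}$. So a random plane meets the second requirement with positive probability.

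If the phase ended with a request for a Hessian, answer it now, as though $s_{i+1},\dots,s_T$ were identically zero. If the algorithm stops before all phases are used, complete the construction with empty phases.

All answers agree with the final $f_1$. At points that are not near this is clear. At a near point of phase $i$ we have $s_i=0$ and $s_{i'}<\frac12$ for $i'>i$, so all terms after the $i$th vanish in a neighborhood. This settles the requests for Hessians. For an ordinary query $(x,v)$, the part of $f_1$ that was omitted is locally $-\chi\,G(s_{i-1})\,s_i$. Since $x$ and $v$ are orthogonal to $U_i$, the quantities $s_i$, $\nabla s_i$ and $(\nabla^2s_i)v$ all vanish at $x$. The omitted part therefore contributes nothing to the answer.

An output given within the $T$ phases is either not near or has $s_T<\frac12$, and so satisfies (5.1). After the scaling (5.2), it is not an $(\varepsilon,\gamma)$-point of $f\in\mathcal F$. A correct algorithm must therefore complete all $T$ phases before giving its output. This implies

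$$K_H+K/\lfloor n/8\rfloor\ge T,$$

which proves III and completes the proof of Theorem 2.2. □

Part III bears on the safeguard proposed by Shultz, Schnabel and Byrd. In the worst case, deterministic Lanczos starts cannot replace access to the whole Hessian, however they use the history of the run. Random starts can replace it, and part II gives the price of doing so.

We close with the limits of these results. The constants, and the power of $\tau\kappa$ required of the dimension, are large, and the theorem says nothing about small $n$. The lower bounds remain valid when $\gamma^2>L\varepsilon$, but we do not claim that they are sharp there. Part II does not cover algorithms that occasionally evaluate and factor an entire Hessian. For first order stationarity that trade-off has been studied by Adil et al. [2025] and Wu et al. [2026]. We have not determined it for randomized algorithms that seek second order stationarity.
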